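# How Fast Does Drift-Plus-Penalty Forget? A Sharp Power Law for Its Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bharath and Vaishali bound the waiting time of the distributed Drift-Plus-Penalty (DPP) algorithm through a mixing coefficient of its cost and penalty processes. This paper asks what governs that coefficient when the states are i.i.d., and finds that the answer is arithmetic. Let $K$ be the number of constraints, $n$ the number of state–action pairs used at the optimum, and $d=n-K-1$. Under explicit nondegeneracy conditions, and for almost every table of costs and penalties, the dependence between the past and one sample $s$ slots ahead is $s^{-d/2}$, up to logarithmic factors. This holds for $CV\le s\le e^{\kappa V}$, where $V$ is the weight of the cost, and the exponent does not depend on the feedback delay. The same rate is sharp for the pairwise coefficient under the worst initial law. In contrast, the usual $\beta$-mixing coefficient stays exponentially close to one up to lag $e^{\kappa V}$. The proof also gives a convergence rate for multidimensional switching random walks with finitely many step values.

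## I. Introduction

The DPP algorithm minimizes a time average cost under constraints on time average penalties by keeping one virtual queue per constraint [1]. Neely [2] extended it to users who see only their own states and share delayed feedback. Its queues reach their operating point in $O(V)$ slots and stay near it with exponential tails [3], and high probability guarantees for its time averages follow from martingale methods [4].

Bharath and Vaishali [5] proposed another route to such guarantees. They decouple samples that are far apart in time, and express the error through a pairwise "$\beta$-one" mixing coefficient. They call for decay like $s^{-\alpha}$ with $\alpha>1$, and leave the verification open. Their longer paper [6] bounds the coefficient by a strong data processing inequality, under an extra hypothesis of differential privacy type. However, a bound on the likelihood ratio of the penalties under two different strategies fails for almost every instance, because the strategies then produce different sets of values.

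Since the queues have a strong restoring drift, one might expect geometric mixing in any case. We show that this is false. A virtual queue adds up finitely many real numbers without rounding, so its fine digits record how often each of them has occurred. The feedback holds $K$ linear combinations of these $n$ counts in place, and their total equals the time. The remaining $d=n-K-1$ combinations diffuse freely, and this diffusion sets the rate of forgetting.

Near its operating point, the queue is a *switching*, or *oscillating*, random walk [7]. For such walks on the line, without delay, invariant measures are known [8], as are local limit theorems in the lattice case [9]. Diophantine power laws are known for walks without feedback, on the circle and the torus [10], [11], and for the Edgeworth error of sums with finitely many generic atoms [12]. These are the closest precedents for our exponent. They do not apply directly, because a change of distributed strategy alters the whole step distribution, and the queue need not project to a random walk on any torus. We know of no earlier sharp mixing rate for DPP.

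### A. Main Contribution of the Paper

1. We show that arbitrary choices among the optimal strategies are forgotten exponentially fast, although the initial queue is not (Lemma 2). This reduces the feedback system to a sum of independent vectors, and gives the convergence rate $s^{-d/2}$ for any dimension and delay (Theorem 1).
2. We prove matching upper and lower bounds on the dependence between the past and one future sample, from every admissible deterministic start, including empty queues. The same rate is the worst case for the coefficient of [5] (Theorem 2).
3. We show that the past and the whole future remain almost maximally dependent at lags exponential in $V$ (Theorem 3).

Sec. II describes the model and Sec. III states the results. Sec. IV discusses them, and Sec. V concludes. All proofs are in the appendices.

## II. System Model

There are $N$ users. In slot $t$, user $i$ sees $\omega_i(t)$ and takes an action $\alpha_i(t)$. The joint state $\omega(t)$ and the joint action $\alpha(t)$ lie in finite sets $\Omega$ and $\mathcal A$, with $|\Omega|\ge2$. The states are i.i.d. with a known law $\pi$ of full support, so any memory is created by the algorithm.

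The *outcome* $Z(t)=(\alpha(t),\omega(t))$ produces a cost $p_0(Z(t))$ and penalties $p_k(Z(t))$, $1\le k\le K$. The time average of the $k$th penalty must not exceed $c_k$. Put
$$a(z)=(p_k(z)-c_k)_{k=1}^K .$$
A *pure strategy* makes each user's action a function of that user's state. Under strategy $m\in\{1,\dots,F\}$, let $\mu_m$ be the law of the outcome, $r_m$ the mean of $p_0$, and $v_m$ the mean of $a$.

**Assumption 1:** The dual function $\lambda\mapsto\min_m(r_m+\lambda\cdot v_m)$ has a unique maximizer $\lambda^*$, and all its coordinates are positive.

Let $\mathcal M$ be the set of strategies that attain the minimum at $\lambda^*$. We call them *tied*. By uniqueness, $0$ is interior to the convex hull of $\{v_m:m\in\mathcal M\}$. Hence there are $\gamma_0>0$ and weights $\theta_m>0$ summing to one such that
$$\min_{m\in\mathcal M}y\cdot v_m\le-\gamma_0|y|\quad(y\in\mathbb R^K),\qquad \sum_{m\in\mathcal M}\theta_mv_m=0. \tag{1}$$
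Write $\mu=\sum_{m\in\mathcal M}\theta_m\mu_m$.

**Assumption 2:** The set $\Omega$ splits into blocks $\Omega_0,\dots,\Omega_B$, where $\Omega_0$ may be empty. On block $b$ there are $K_b+1$ maps $\Omega_b\to\mathcal A$, called *options*, with $K_0=0$ and $\sum_bK_b=K$. The tied strategies are exactly the maps obtained by choosing one option in each block.

This holds in the nondegenerate case $|\mathcal M|=K+1$: take $B=1$, and let $\Omega_0$ consist of the states where all tied strategies agree. It also holds for a single user with exactly $K$ extra tied actions. Given Assumption 1, it therefore holds for almost every table if $K=1$ or $N=1$, since a further tie would impose a nontrivial linear equation on the costs.

**Assumption 3:** Either $K=1$ and the feedback delay $D$ is zero, or the vectors $a(z)$ produced by the tied strategies on $\Omega_0$ positively span $\mathbb R^K$.

The second alternative says that the uncontested states can push the queue in any direction.

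Let $\mathcal Z$ be the support of $\mu$, and define
$$n=|\mathcal Z|,\qquad d=n-K-1 .$$
Let $A$ be the matrix with columns $a(z)$, $z\in\mathcal Z$. Let $\mathcal T\subset\mathbb R^{\mathcal Z}$ be the span of the differences $\mu_m-\mu_{m'}$ of tied strategies. Assumption 2 gives $\dim\mathcal T\le K$, so by (1),
$$A:\mathcal T\to\mathbb R^K\ \text{ is a bijection.} \tag{2}$$
Elements of $\mathcal T$ have zero $\omega$-marginal. Thus $K\le n-|\Omega|$, and $d\ge|\Omega|-1\ge1$.

"Almost every table" refers to Lebesgue measure on the numbers $p_k(z)$, $0\le k\le K$, with all other data fixed. For almost every table, each $p_k$ is injective. Every cost or penalty process then has the same mixing coefficients as $Z(t)$.

**Definition 1:** Let $\beta(\xi;\xi')\in[0,1]$ be the total variation distance between the joint law of $(\xi,\xi')$ and the product of its marginals. Set
$$\begin{aligned}
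\beta_{\rm one}(s)&=\sup_t\beta\big(Z(t);\,Z(t+s)\big),\\
\beta_{\rm past}(s)&=\sup_t\beta\big((Z(i))_{0\le i\le t};\,Z(t+s)\big),\\
\beta_{\rm full}(s)&=\sup_t\beta\big((Z(i))_{0\le i\le t};\,(Z(i))_{i\ge t+s}\big).
\end{aligned}$$

Clearly $\beta_{\rm one}\le\beta_{\rm past}\le\beta_{\rm full}$. The first is the coefficient of [5], and the last is the usual $\beta$-mixing coefficient.

Positive constants $C,c$ may change from line to line. They depend on the instance and on $D$, but not on $V$, $s$ or the start. We write $f\lesssim g$ if $f\le(\log s)^Cg$ for $s\ge3$. A quantity is *negligible* if it is $O(s^{-j})$ for every $j$.

## III. Algorithm and Main Results

We study the algorithm of [2] with known statistics, which is the algorithm of [5] with covering set $\{\pi\}$.

- **Algorithm:** In slot $t$, use the smallest $m$ that minimizes $Vr_m+Q(t)\cdot v_m$. Then set $Q(t+1)=[Q(t)+a(Z(t-D))]^+$, coordinatewise.

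Put $Y(t)=Q(t)-V\lambda^*$, and let the *buffer* $U(t)$ list the $D$ increments that have not yet been reported. Then $X(t)=(Y(t),U(t))$ is a Markov chain. For a state $x=(y,u)$, write $\sigma(x)=y+\sum_iu_i$.

A start is *admissible* if $Q(0)\ge0$, $|Y(0)|\le V|\lambda^*|$, and each buffer entry is some $a(z)$ or the vector $(-c_k)_k$. Empty queues are admissible. A random start is taken independent of the states.

### A. The Queue Near Its Operating Point

The *local chain* has state space $\mathbb R^K\times a(\mathcal Z)^D$. It uses the smallest $m\in\mathcal M$ that minimizes $Y(t)\cdot v_m$, and sets $Y(t+1)=Y(t)+a(Z(t-D))$. It does not depend on $V$. The first lemma is a delayed version of the attraction estimate in [3].

**Lemma 1.** *Under Assumption 1, there are $\eta,\gamma,\kappa_0>0$ with the following properties.*

*(a) Both the true chain and the local chain satisfy*
$$\mathbb E_xe^{\eta|Y(t)|}\le C\big(1+e^{\eta|y|-\gamma t}\big).$$

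*(b) For an admissible start and $t_0\ge CV$, there is a local chain $\tilde X(t)$, $t\ge t_0$, driven by the same states, such that $\tilde X(t_0)$ is a function of $X(t_0)$ and $\mathbb Ee^{\eta|\tilde Y(t)|}\le C$. For $T\ge1$, the two chains and their outcomes agree on $[t_0,t_0+T]$ except with probability $CTe^{-\kappa_0V}$. This agreement also holds with $t_0=0$ if both start at a local state with $|y|\le\kappa_0V$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For almost every table satisfying Assumptions 1–3, the constants $\eta,\gamma$ can be chosen so that the following also holds. Let $X$ be the local chain. Let $X'$ have the same start, choose tied strategies by any nonanticipating rule in slots $0,\dots,\tau-1$, and follow the local rule afterwards. Then for $s\ge\tau$,*
$$\|\mathrm{Law}\,X'(s)-\mathrm{Law}\,X(s)\|_{\rm TV}\le\sum_{j<\tau}\mathbb E\min\big\{1,\,Ce^{\eta|Y'(j)|-\gamma(s-j)}\big\}. \tag{3}$$

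*Proof:* See Appendix B. ∎

Let $\mathcal N$ consist of the coordinate vectors and the differences $v_m-v_{m'}$ of distinct tied strategies. A *cell* is a finite intersection of open or closed half-spaces with normals in $\pm\mathcal N$. In particular, the region where a given strategy is chosen is a cell.

**Theorem 1.** *For almost every table satisfying Assumptions 1–3, the local chain has the following property. Let $g$ be the indicator of a cell, or $g(y)=y_1$. There is a number $\bar g$ such that, for $|y|\le\sqrt s$ and every power of two $1\le L\le s^{1/4}$,*
$$\Big|\frac1L\sum_{j=0}^{L-1}\mathbb E_xg(Y(s+j))-\bar g\Big|\lesssim s^{-d/2}L^{-1/2}, \tag{4}$$
*uniformly in $g$. Moreover, for $|y|\le\sqrt s$ and every axis-parallel box $J$,*
$$\mathbb P_x(Y(s)\in J)\lesssim\mathrm{vol}(J)+s^{-d/2}. \tag{5}$$

*Proof:* See Appendices C and D. ∎

The gain $L^{-1/2}$ from time averaging is what will make our lower bound sharp.

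### B. The Mixing Coefficients

**Theorem 2.** *For almost every table satisfying Assumptions 1–3, there are $C,\kappa>0$ such that the following hold whenever $V\ge C$ and $CV\le s\le e^{\kappa V}$.*

- **Part A:** *For every law on admissible starts,*
$$\beta_{\rm one}(s)\le\beta_{\rm past}(s)\le s^{-d/2}(\log s)^C.$$
- **Part B:** *For every deterministic admissible start,*
$$\beta_{\rm past}(s)\ge s^{-d/2}(\log s)^{-C}.$$
- **Part C:** *There is an initial law on at most two admissible starts, which may depend on $s$, such that*
$$\beta_{\rm one}(s)\ge s^{-d/2}(\log s)^{-C}.$$

*Proof:* See Appendix E. ∎

**Theorem 3.** *For almost every table satisfying Assumptions 1–3, there are $C,\kappa>0$ such that, for $V\ge C$ and every deterministic admissible start,*
$$\beta_{\rm full}(s)\ge1-2e^{-\kappa V}\qquad(1\le s\le e^{\kappa V}).$$

*Proof:* See Appendix F. ∎

## IV. Interpretation and Examples

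- In the range of Theorem 2, the decay condition $\alpha>1$ of [5] holds uniformly over $V$ and the initial law exactly when $d\ge3$. For one user, $d=|\Omega|-1$. With one constraint and no delay, two states give the rate $s^{-1/2}$ and three states give $s^{-1}$. The condition fails in both cases.
- The blocking argument of [5], which follows [13], replaces samples $u$ slots apart by independent copies. A pairwise coefficient does not control the joint law of many samples, but $\beta_{\rm past}$ does. Conditioning on one sample at a time bounds the total error over $t$ slots by $t\beta_{\rm past}(u)$. For $d\ge3$, Part A makes this small with $u\approx t^b$ and $2/d<b<1$, provided $CV\le u\le e^{\kappa V}$.
- Any argument that needs $\beta_{\rm full}$ to be small requires exponentially long blocks. This does not contradict the fast convergence of time averages in [4]. In fact, the proof of Theorem 3 uses the convergence of time averages to read the queue from the future.
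- The upper limit on $s$ comes from the boundary $Q_k=0$. The queue visits it with probability exponentially small in $V$, and such a visit can erase its fine digits.

### A. A Sensor Example

Take two sensors with independent uniform states in $\{0,1,2\}$ and actions in $\{0,1\}$. Let
$$p_0=-3\alpha_1\omega_1-2\alpha_2\omega_2,\qquad p_1=\alpha_1+\alpha_2,\qquad c_1=5/6 .$$
Then $\lambda^*=3$ and two strategies are tied. In both, each sensor reports in state $2$. They differ only in whether sensor 1 also reports in state $1$, and their drifts are $\pm1/6$. On $\Omega_0=\{\omega_1\ne1\}$ the increments include $-5/6$ and $7/6$.

Assumptions 1–3 therefore hold on a neighborhood of this table, with $n=12$ and $d=10$. For almost every table in that neighborhood, and every fixed delay, the rate is $s^{-5}$. A central controller facing the same tables has $n=10$ and rate $s^{-4}$. Here decentralization makes the process forget faster.

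## V. Concluding Remarks

For generic tables satisfying our assumptions, DPP reaches its operating point in $O(V)$ slots, after which single samples decouple from the past at the rate $s^{-d/2}$. The process as a whole does not mix before an exponentially long time.

Three cases remain open. For a fixed start, we determine the order of $\beta_{\rm past}$ but prove only an upper bound on $\beta_{\rm one}$. Our results exclude a null set of tables, which contains the integer penalties simulated in [5]. Finally, we do not treat time-varying state laws or errors in estimating $\pi$.

## Appendix A: Proof of Lemma 1

Write
$$Vr_m+Q\cdot v_m=V(r_m+\lambda^*\cdot v_m)+Y\cdot v_m. \tag{6}$$
The first term on the right is smallest exactly on $\mathcal M$. By (1), the strategy $m(t)$ of either chain satisfies $Y(t)\cdot v_{m(t)}\le-\gamma_0|Y(t)|$.

The variable $R_t=|Y(t+D)|$ is a function of $X(t)$ and has bounded increments. Projection onto the orthant does not increase the distance to $V\lambda^*$, so $R_{t+1}\le|Y(t+D)+a(Z(t))|$. Since $|Y(t+D)-Y(t)|\le C$, the conditional drift of $R_t$ is at most $-\gamma_0/2$ when $R_t$ is large. Expanding the exponential, as in [14], gives for small $\eta$
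$$\mathbb E[e^{\eta R_{t+1}}\mid X(t)]\le e^{-\gamma}e^{\eta R_t}+C .$$
This proves (a). By Jensen's inequality, (a) remains true when $\eta$ and $\gamma$ are scaled down by a common factor.

By (6) and $\lambda^*>0$, there is $\kappa_1>0$ such that, for large $V$, the true chain follows the local rule whenever $|Y|\le\kappa_1V$. By (a),
$$\mathbb P(|Y(t)|>\kappa_1V)\le Ce^{-\eta\kappa_1V/2}$$
if $t\ge CV-D$, or if $|Y(0)|\le\kappa_1V/2$. Let $\tilde X(t_0)=X(t_0)$ if this is a local state, and let it be a fixed local state otherwise. A union bound proves (b). ∎

## Appendix B: Proof of Lemma 2

It suffices to treat one changed decision. Suppose two local chains start at $x$ and are forced to use two tied strategies in slot $0$. We couple them so that
$$\mathbb P(X(s)\ne X'(s))\le Ce^{C|y|-cs}. \tag{7}$$
Since probabilities are at most one, we may raise the right side to a small power and use the same $\eta,\gamma$ as in Lemma 1. Then (3) follows by comparing, for each $j<\tau$, the rules that switch to the local rule at slots $j$ and $j+1$.

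We use stacks of random instructions, a device familiar from [15]. Draw i.i.d. block labels with probabilities $\pi(\Omega_b)$, common to both chains. For each block $b$ and option $j$, prepare an i.i.d. stack of states with law $\pi(\cdot\mid\Omega_b)$. When the label is $b$, a chain using option $j$ takes the first entry of stack $(b,j)$ that it has not yet read. Each chain has the correct law.

**The case $K=1$, $D=0$.** Use a single block. There are two strategies, with drifts $v_+>0>v_-$. After $i$ reads of the first stack and $j$ reads of the second, $Y=y+S_i^+-S_j^-$, where both walks $S^\pm$ have positive drift.

Let $\ell=|y|+\max_z|a(z)|$. Let $i^*$ and $j^*$ be the first indices with $y+S_i^+>\ell$ and $S_j^->\ell$. A chain with $i=i^*$ and $j<j^*$ has $Y>0$, and so reads the second stack. The symmetric statement also holds. Hence both chains are at $(i^*,j^*)$ at time $i^*+j^*$, and agree from then on. Hoeffding's inequality gives (7).

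**The positively spanning case.** Let $\bar v_{b,j}$ be the mean increment of stack $(b,j)$. The local rule chooses in each block an option minimizing $Y\cdot\bar v_{b,j}$. By (2), the $K$ vectors $\bar v_{b,j}-\bar v_{b,0}$, $j\ge1$, form a basis.

Let $e_{b,j}$ and $e'_{b,j}$ count the entries read by the two chains, and put
$$\Delta=\sum|e_{b,j}-e'_{b,j}|,\qquad v=\sum(e_{b,j}-e'_{b,j})\bar v_{b,j}.$$
The differences $e_{b,j}-e'_{b,j}$ sum to zero in each block, so $|v|\ge c\Delta$. An entry read by only one chain is *pending*. The vector $\sigma(X)-\sigma(X')$ is the signed sum of the pending increments. The two states and the pending lists form a Markov chain, whose *size* $R=|Y|+|Y'|+\Delta$ has bounded increments.

*Step 1: The size returns to a bounded set.* Start from a configuration of large size $R$, and let $T=\lceil MR\rceil$ for a large constant $M$. We claim that the size after $2T$ slots is at most $R/2$, except with probability $e^{-cR}$. Call an entry *fresh* if neither chain has read it at the start, and fix a small $\varepsilon>0$.

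Each chain now has the law of a local chain conditioned on at most $R$ stack entries. The conditioning event has probability at least $(\min\pi)^R$. Lemma 1(a) therefore gives $|Y(T)|,|Y'(T)|\le C_1R$ except with probability $e^{-R}$, where $C_1$ does not depend on $M$. By Hoeffding's inequality, outside an event of probability $e^{-cR}$ we also have:

- the label counts at time $T$ are within $\varepsilon R$ of their means;
- in each stack, the centered sum of the first $i$ fresh increments has norm at most $\varepsilon R$, for all $i\le2T$.

The numbers $t_{b,j}$ of reads made by either chain in the first $T$ slots then satisfy
$$\sum_jt_{b,j}=\pi(\Omega_b)T+O(R),\qquad\sum_{b,j}t_{b,j}\bar v_{b,j}=O(R),$$
with constants independent of $M$. This linear system is nonsingular. By (1), its solution without the error terms is $T$ times a strictly positive vector. For large $M$, every $t_{b,j}$ thus exceeds $R$, and both chains have read all the originally pending entries.

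Once a chain has done so, its future, given its own past, is that of an unconditioned local chain. If $\gamma M\ge\eta C_1$, Lemma 1(a) gives $|Y(2T)|,|Y'(2T)|\le\varepsilon R$ except with probability $e^{-cR}$. All entries pending at time $2T$ are fresh, so
$$|\sigma(X)-\sigma(X')-v|\le C\varepsilon R$$
at that time. Hence $\Delta\le C\varepsilon R+C$, and the claim follows for small $\varepsilon$.

On the exceptional event, the new size $R'$ is at most $CMR$. Choose $\eta'$ small and $\gamma'=\eta'/(10M)$. Then $\mathbb Ee^{\eta'R'+2\gamma'T}\le e^{\eta'R}$ for all $R$ above some $R_0$. By optional stopping, the hitting time $T_0$ of $\{R\le R_0\}$ satisfies
$$\mathbb Ee^{\gamma'T_0}\le e^{\eta'R}. \tag{8}$$

*Step 2: From bounded size, the chains can meet.* First, the semigroup generated by the increments on $\Omega_0$ is dense for almost every table. Indeed, positive spanning gives a relation $\sum w_za(z)=0$ with all $w_z>0$. Simultaneous approximation gives arbitrarily small combinations with positive integer coefficients. The closure of the semigroup is therefore a group. It has at least $K+1$ generic generators, so it equals $\mathbb R^K$ by Kronecker's theorem.

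Slots with label $0$ translate both chains equally. By a bounded number of such slots, followed by $D$ more to flush the buffers, we can *steer* the midpoint of $Y$ and $Y'$ close to any prescribed point in a bounded region. At the end of this operation, $Y-Y'=\sigma(X)-\sigma(X')$.

The set where $j$ is the only minimizing option of block $b$ is a nonempty open cone. Steer both chains into it and let label $b$ occur. Both read stack $(b,j)$. If that stack has pending entries, its oldest one is replaced by a newly revealed entry, while $\Delta$ and $v$ do not change. By repetition, we can give all pending entries any values we wish.

Suppose $\Delta>0$. Then $v\ne0$ is a sum of vectors $f=\bar v_{b,j}-\bar v_{b,j'}$ with $e_{b,j}>e'_{b,j}$ and $e_{b,j'}<e'_{b,j'}$. One of them satisfies $v\cdot f>0$. If the pending entries were drawn anew, the mean of $\sigma(X)-\sigma(X')$ would be $v$. We can therefore choose their values so that
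$$(\sigma(X)-\sigma(X'))\cdot f>0.$$
By affine independence, there is a point $y^\circ$ with $y^\circ\cdot f=0$ at which all other options of block $b$ are much worse than $j$ and $j'$. Steer the midpoint close to $y^\circ$ and let label $b$ occur. Since $Y\cdot f>0>Y'\cdot f$, the first chain uses $j'$ and the second uses $j$. This lowers $\Delta$ by two.

Repeat until $\Delta=0$, and flush the buffers. The chains then agree forever. Only finitely many pending configurations have $\Delta\le R_0$, so the whole procedure has bounded length and probability bounded below. A failed attempt leaves the size bounded. Repeated attempts and (8) give (7). ∎

## Appendix C: An Equidistribution Lemma

Let $W_\tau$ be the sum of $\tau$ i.i.d. vectors $a(Z)$ with $Z\sim\mu$. It has mean zero. A cell is *small* if it lies in an axis-parallel unit cube. For $\varepsilon>0$, let $\psi$ be a real Schwartz function with $0\le\hat\psi\le1$, where $\hat\psi=1$ on $|\xi|\le\varepsilon$ and $\hat\psi=0$ on $|\xi|\ge2\varepsilon$.

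**Lemma 3.** *For almost every table satisfying Assumptions 1 and 2, and every $\varepsilon>0$, the following holds. Let $s/3\le\tau\le s$, let $L\le s^{1/4}$ be a power of two, and put $\nu=L^{-1}\sum_{j<L}\mathrm{Law}(W_{\tau+j})$. Then, uniformly over small cells $\Pi$,*
$$|\nu(\Pi)-(\nu*\psi)(\Pi)|\lesssim s^{-(n-1)/2}L^{-1/2}.$$

*Proof.* There are finitely many possible sets $\mathcal M$. Fix one, which also fixes $\mathcal Z$ and $\mathcal T$.

*Step 1: Fourier decay.* We recall a standard estimate for polytopes (cf. [16]). Consider the integral of $e^{i\xi\cdot y}$ over a face with direction space $E$, and let $P_E$ be the orthogonal projection onto $E$. By the divergence theorem, its modulus is at most $|P_E\xi|^{-1}$ times the sum of the corresponding moduli over the facets of that face. Iterate while $|P_E\xi|>1$, and then use the trivial bound. Taking an orthonormal basis adapted to each flag of faces gives, for cells of bounded diameter,
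$$|\widehat{1_\Pi}(\xi)|\le Cw(\xi),\qquad w(\xi)=\sum_{(e_1,\dots,e_K)}\prod_{j=1}^K\frac1{1+|\xi\cdot e_j|}.$$
The sum runs over a finite family of orthonormal bases determined by $\mathcal N$. The function $w$ varies by a bounded factor on each unit cube, and its integral over $|\xi|\le s^{2n}$ is $O(\log^Ks)$.

*Step 2: Resonant frequencies are rare.* Fix $z_0\in\mathcal Z$. For $\zeta\in\mathbb R^{\mathcal Z}$, define $\mathrm{sp}(\zeta)=\max_z|e^{i\zeta_z}-e^{i\zeta_{z_0}}|$ and
$$\Phi(\zeta)=1\{\mathrm{sp}(\zeta)\le2s^{-1/2}\log s\}\Big(\Big|\frac1L\sum_{j<L}e^{ij\zeta_{z_0}}\Big|+L^{-1/2}\Big).$$
By Cauchy–Schwarz and Parseval in $\zeta_{z_0}$, the integral of $\Phi$ over the torus $\mathbb T^n$ is $\lesssim s^{-(n-1)/2}L^{-1/2}$. We claim that, for almost every $A$ and for $s$ ranging over powers of two,
$$I(s,L):=\int_{\varepsilon\le|\xi|\le s^{2n}}w(\xi)\Phi(A^{\mathsf T}\xi)\,d\xi\lesssim s^{-(n-1)/2}L^{-1/2}. \tag{9}$$

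Split $A$ into its restrictions $A_0$ to $\mathcal T$ and $A_1$ to $\mathcal T^\perp$. Fix an invertible $A_0$. This fixes $\mathcal N$, and hence $w$. Give $A_1$ independent standard Gaussian entries, which does not change the null sets.

Let $\xi$ range over the part of a unit cube where $|\xi|\ge\varepsilon$. The $\mathcal T$-component of $A^{\mathsf T}\xi$ has bounded density on a set of bounded diameter. Given $\xi$, the $\mathcal T^\perp$-component is an isotropic Gaussian with standard deviation $|\xi|$, which is at least $\varepsilon$ and varies by a bounded factor on the cube. Summing the joint density over translates by $2\pi\mathbb Z^n$ thus gives a function bounded independently of the cube. Consequently,
$$\mathbb E\,I(s,L)\le C(\log s)^K\int_{\mathbb T^n}\Phi .$$
For $s=2^i$, Markov's inequality shows that $I$ exceeds $i^3$ times this bound with probability at most $i^{-3}$. There are at most $i$ values of $L$. The Borel–Cantelli lemma and Fubini's theorem prove (9) for all rational $\varepsilon$, and hence for all $\varepsilon$.

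*Step 3: Smoothing.* Let $\varphi$ be the characteristic function of $W_1$, and let $\zeta=A^{\mathsf T}\xi$. Since $\mu$ is positive on $\mathcal Z$,
$$|\varphi(\xi)|\le e^{-c\,\mathrm{sp}(\zeta)^2},\qquad|\varphi(\xi)-e^{i\zeta_{z_0}}|\le\mathrm{sp}(\zeta).$$
If $\mathrm{sp}(\zeta)>s^{-1/2}\log s$, then $\hat\nu(\xi)=L^{-1}\sum_{j<L}\varphi(\xi)^{\tau+j}$ is negligible. Otherwise $L\,\mathrm{sp}(\zeta)\le L^{-1/2}$ for large $s$. In that case $|\hat\nu(\xi)|\le\Phi(\zeta)$, where $\Phi$ is taken at the next power of two above $s$.

Let $\chi$ be a fixed smooth probability density rescaled to have support in the open ball of radius $s^{-n}$. Move the bounding half-spaces of $\Pi$, including those of its cube, outward and inward by $s^{-n}$ to obtain $\Pi^\pm$. Then
$$1_{\Pi^-}*\chi\le1_\Pi\le1_{\Pi^+}*\chi,\qquad\mathrm{vol}(\Pi^+\setminus\Pi^-)\le Cs^{-n}.$$
Integrate the two smooth functions against $\nu-\nu*\psi$ by Fourier inversion. Frequencies below $\varepsilon$ contribute nothing. Those above $s^{2n}$ contribute negligibly, by the decay of $\hat\chi$. The rest are bounded by (9). Finally, $\nu*\psi$ has a bounded density, so removing the smoothing costs $O(s^{-n})$. ∎

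## Appendix D: Proof of Theorem 1

We may assume that $s$ is large. Put
$$r=\lfloor s/2\rfloor,\quad\tau=s-r-D,\quad h=\lceil\log^3s\rceil,\quad R_s=10\sqrt s\log s .$$
All values of $g$ that occur are $O(s)$. Negligible errors in total variation therefore give negligible errors in expectation.

*Step 1: Removing the feedback.* Let $G(y)$ be the mean of $g(Y(r))$ when the local chain starts at $y$ with a buffer drawn i.i.d. from $\mu$. Choose the strategies independently with weights $\theta_m$ in the first $\tau+j+D$ slots. Outside a negligible event, $|Y|\le R_s$ throughout these slots, and $r$ slots remain after them. By (3),
$$M_s(x):=\frac1L\sum_{j<L}\mathbb E_xg(Y(s+j))=\int G(\sigma(x)+w)\,\nu(dw)+\text{negligible}. \tag{10}$$
Similarly, force one tied strategy in slot $0$ and use random ones in the next $D$ slots. With $Z_m\sim\mu_m$, this shows that
$$\mathbb EG(y+a(Z_m))-\mathbb EG(y+a(Z_{m'}))\ \text{ is negligible} \tag{11}$$
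for $m,m'\in\mathcal M$ and $|y|\le R_s$.

*Step 2: The local form of $G$.* Take $y^\circ\in\mathbb Z^K$ with $|y^\circ|\le R_s$, and $y\in y^\circ+[0,1)^K$. Let the chain from $y$ copy, for $r-h$ slots, the decisions of the chain $X^\circ$ from $y^\circ$, with the same buffer and states. It then stays at $Y^\circ+y-y^\circ$. By Lemma 1(a), the error in (3) is at most
$$Ce^{-\gamma h}+Cre^{\eta R_s-\gamma r},$$
which is negligible.

Condition on $X^\circ(r-h)$. During the last $h$ slots, the displacement takes at most $Ch^n$ values. There are therefore $Ch^n$ hyperplanes with normals in $\mathcal N$ that divide the cube into at most $Ch^{nK}$ cells, of all dimensions, with the following property. On each cell, and for each state sequence, all the decisions are constant in $y$. So is the final value of $g$ if $g$ is an indicator.

If $g(y)=y_1$, the final value is $y_1-y_1^\circ$ plus a constant bounded by $|Y^\circ(r-h)|+Ch$. This bound has mean $O(h)$, and on the cube
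$$y_1-y^\circ_1=\int_0^11\{y_1-y_1^\circ>b\}\,db.$$

Thus $G=\tilde G+\text{negligible}$ on these cubes, where on each cube $\tilde G$ is a signed mixture of indicators of small cells, of total weight $\lesssim1$. Set $\tilde G=0$ elsewhere. The number of cubes is $\lesssim s^{K/2}$, and $\nu$ has negligible mass outside $|w|\le\sqrt s\log s$. Lemma 3 and (10) now give
$$|M_s(x)-\Gamma(\sigma(x))|\lesssim s^{K/2}s^{-(n-1)/2}L^{-1/2}=s^{-d/2}L^{-1/2}, \tag{12}$$
where $\Gamma(y)=\int\tilde G(y+w)\,(\nu*\psi)(dw)$.

*Step 3: $\Gamma$ is almost constant.* Choose tied strategies $m_0,\dots,m_K$ with affinely independent drifts, and let $\varrho_j$ be the law of $a(Z_{m_j})$. The vector $(\hat\varrho_j(\xi)-\hat\varrho_0(\xi))_{j=1}^K$ equals $H(\xi)\xi$ for a smooth matrix $H$ with $H(0)$ invertible. Choose $\varepsilon$ so that $H$ is invertible on $|\xi|\le3\varepsilon$. Solving for $\xi$ and multiplying by $\hat\psi$ gives Schwartz functions $\psi_{ij}$ with
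$$\partial_i\psi=\sum_{j=1}^K\psi_{ij}*(\varrho_j-\varrho_0).$$
Hence $\partial_i\Gamma$ is a sum of integrals of the differences in (11), formed with $\tilde G$, against the measures $\nu*\psi_{ij}$. These measures have bounded total variation and negligible variation outside $|w|\le2\sqrt s\log s$. It follows that $\nabla\Gamma$ is negligible on $|y|\le2\sqrt s$. By (12), the oscillation of $M_s$ over $|y|\le\sqrt s$ is $\lesssim s^{-d/2}L^{-1/2}$.

*Step 4: The limit.* Fix a state $x_*$ with $y=0$, and keep $L$ fixed. For $s\le s'\le2s$, the Markov property gives $M_{s'}(x_*)=\mathbb E_{x_*}M_s(X(s'-s))$. By Lemma 1(a) and Step 3,
$$|M_{s'}(x_*)-M_s(x_*)|\lesssim s^{-d/2}L^{-1/2}.$$
Summing over dyadic scales proves convergence at this rate. The limit is the same for every $L$, since the sequence converges for $L=1$. This proves (4).

For (5), use (4) to replace the start by one with $y$ uniform on $[0,1)^K$. Let it copy the chain from $y=0$ for $s-h$ slots, as in Step 2. Given that chain, the position at time $s-h$ has density at most one. The remaining displacement takes at most $Ch^n$ values, so the probability of ending in $J$ is at most $Ch^n\mathrm{vol}(J)$. ∎

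## Appendix E: Proof of Theorem 2

We take $\kappa$ small enough that errors of order $e^{-cV}$, multiplied by the fixed powers of $s$ below, are at most $s^{-d}$.

**Part A.** Fix $t$, and apply Lemma 1(b) with $t_0=t+\lceil s/2\rceil$. Outside a negligible event, $|\tilde Y(t_0)|\le\lfloor s/2\rfloor^{1/2}$. The law of an outcome is a mixture of the $\mu_m$, weighted by the probabilities of the decision cells. By (4) with $L=1$, the law of $\tilde Z(t+s)$, given the history before $t_0$, is then within $\lesssim s^{-d/2}$ of one fixed law. Replacing $\tilde Z$ by $Z$ costs $Cse^{-\kappa_0V}$. This proves Part A.

**Part B.** Let $\bar y$ be the limit in Theorem 1 for $g(y)=y_1$. For the local chain, define
$$f_s(x)=\mathbb E_xY_1(s)-\bar y,\qquad q_s(x)=\mathbb E_xa_1(Z(s))=f_{s+D+1}(x)-f_{s+D}(x).$$
We show that $f_s$ has slope one between relatively few jumps, and so cannot be too small. Put $\rho=\log^2s$ and $h=\lceil\log^3s\rceil$, and fix a buffer $u$.

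*Step 1: Locating the jumps.* Start the local chain at $x=(y,u)$ with $y\in[-\rho,\rho]^K$. Let $\mathbf n(i)\in\mathbb Z^{\mathcal Z}$ count the outcomes before slot $i$, so that
$$Y(i+D)=\sigma(x)+A\mathbf n(i).$$
The vector $\mathbf n(i)-i\mu$ is the sum of an element of $\mathcal T$ and a martingale with bounded increments. Outside a negligible event, for all $i\le s$, the martingale has norm at most $\sqrt s\log s$ and $|A\mathbf n(i)|\le C\rho$. These bounds follow from Azuma's inequality and Lemma 1(a).

By (2) and $A\mu=0$, the counts with $s-h-D\le i\le s$ then lie in
$$\mathcal K=\Big\{\mathbf n\in\mathbb Z^{\mathcal Z}:\ |\mathbf n-s\mu|\le C\sqrt s\log s,\ \ |A\mathbf n|\le C\rho,\ \ \Big|\sum_z\mathbf n_z-s\Big|\le h+D\Big\}.$$
The rows of $A$ and the all-ones vector are linearly independent, by (2). Comparing with volume gives $|\mathcal K|\lesssim s^{d/2}$.

Let $\mathcal H$ be the family of hyperplanes
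$$\{y:(\sigma(y,u)+A\mathbf n)\cdot v=0\},\qquad \mathbf n\in\mathcal K,\ v\in\mathcal N.$$
Then $|\mathcal H|\lesssim s^{d/2}$. Suppose that $y,y'\in[-\rho,\rho]^K$ lie in the same component of the complement of these hyperplanes. Let the chain from $y'$ copy the chain from $y$ for $s-h$ slots. The error in (3) is at most $Ce^{C\rho-\gamma h}$, which is negligible. If the counts lie in $\mathcal K$, the local rule makes the same decisions for both chains in the last $h$ slots as well. Therefore
$$f_s(y,u)-f_s(y',u)=y_1-y_1'+\text{negligible}. \tag{13}$$

*Step 2: $f_s$ is rarely small.* Let $\delta=s^{-d/2}(\log s)^{-C_1}$, and cover $[-\rho,\rho]^K$ by a grid of cubes of side $\delta$. At most $C|\mathcal H|(\rho/\delta)^{K-1}$ cubes meet a hyperplane. In any row parallel to the first axis, the other cubes lie in at most $|\mathcal H|+1$ components. By (13), only a bounded number of cubes per row and component meet $\{|f_s(\cdot,u)|\le\delta\}$. This set is thus covered, within $[-\rho,\rho]^K$, by $\lesssim s^{d/2}\delta^{1-K}$ cubes. The same holds for $f_{s+D}$, and there are only finitely many buffers.

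Apply Lemma 1(b) with $t_0=\lceil CV\rceil$. Put $t_1=t_0+s^{2K}$ and $X^*=\tilde X(t_1)$. By (5), the position of $X^*$ lies in any given cube with probability $\lesssim\delta^K$. It lies outside $[-\rho,\rho]^K$ with negligible probability. Hence
$$\mathbb P(|f_{s+D}(X^*)|\le\delta)\lesssim\delta s^{d/2}.$$
The implied power of $\log s$ does not depend on $C_1$. Choose $C_1$ so that this probability is at most $1/4$.

*Step 3: From the queue to the penalty.* Choose a power of two $L$ of order $(\log s)^{C_2}$, with $C_2$ large. By (4), outside a negligible event,
$$\Big|\frac1L\sum_{j<L}f_{s+D+j}(X^*)\Big|\le\delta/2.$$
This average differs from $f_{s+D}(X^*)$ by at most $\sum_{j<L}|q_{s+j}(X^*)|$. That sum is therefore at least $\delta/2$ with probability at least $1/2$. So some $j<L$ satisfies $\mathbb E|q_{s+j}(X^*)|\ge\delta/(4L)$.

Put $t=t_1+j$. The Markov property and Jensen's inequality give $\mathbb E|q_s(\tilde X(t))|\ge\delta/(4L)$. On the other hand, (4) applied from time $t_0$ gives $|\mathbb Eq_s(\tilde X(t))|\lesssim s^{-Kd}$. Consequently,
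$$\mathbb E\big|q_s(\tilde X(t))-\mathbb Eq_s(\tilde X(t))\big|\ge\varepsilon_s:=\frac{\delta}{8L}\ge s^{-d/2}(\log s)^{-C}. \tag{14}$$

Let $\phi$ be the sign of the expression inside the absolute value. The start is deterministic and the outcomes contain the states, so $\phi$ is a function of $Z(0),\dots,Z(t)$. Its covariance with $a_1(\tilde Z(t+s))$ is at least $\varepsilon_s$. Replacing $\tilde Z$ by $Z$ costs $Cs^{2K}e^{-\kappa_0V}$. The covariance of two bounded variables is at most a constant times their $\beta$-coefficient, which proves Part B.

**Part C.** By (14) and Lemma 1, the oscillation of $q_s$ over local states with $|y|\le\kappa_0V$ is at least $\varepsilon_s/2$. We may take $\kappa_0$ small enough that these states are admissible. They do not all select the same strategy, by (1). Comparing with a third state if necessary, we find two such states $x,x'$ that select different strategies and satisfy $|q_s(x)-q_s(x')|\ge\varepsilon_s/5$.

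By Lemma 1(b), the means of $a_1(Z(s))$ for the true chains from $x$ and $x'$ differ by an amount $\Delta_1$ with $|\Delta_1|\ge\varepsilon_s/10$. Since the strategies differ, the means of $1\{Z(0)=z\}$ differ, for some $z$, by an amount $\Delta_2$ with $|\Delta_2|\ge\min\pi$. Under the equal mixture of the two starts, the covariance of these two variables is
$$\tfrac12(\mathrm{Cov}_x+\mathrm{Cov}_{x'})+\tfrac14\Delta_1\Delta_2 .$$
At least one of these three initial laws therefore has a covariance of modulus at least $|\Delta_1\Delta_2|/8$. This proves Part C. ∎

## Appendix F: Proof of Theorem 3

As in the classical examples of non-mixing autoregressions [17], the future determines a hidden state so precisely that it reveals the past. Since $\beta_{\rm full}$ is nonincreasing, it suffices to take $s=\lfloor e^{\kappa V}\rfloor$. Put
$$\delta=s^{-n-2},\quad T=\delta^{-12},\quad t_0=\lceil CV\rceil,\quad t=t_0+T,\quad t'=t+s+D .$$
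For small $\kappa$, the true and local chains agree on $[t_0,t'+T]$ except with probability $O(\delta^2)$.

The start is deterministic, so $Y_1(t)$ is a function of the past $(Z(i))_{i\le t}$. Define the following function of the future $(Z(i))_{i\ge t+s}$:
$$\hat Y=\bar y-\frac1T\sum_{j<T}\sum_{i<j}a_1(Z(t+s+i)).$$
When the chains agree,
$$\hat Y-Y_1(t')=-\frac1T\sum_{j<T}\big(\tilde Y_1(t'+j)-\bar y\big). \tag{15}$$
By (4), the inequality $d\ge1$, and the exponential moment in Lemma 1,
$$\big|\mathbb E(\tilde Y_1(i)-\bar y)(\tilde Y_1(i+j)-\bar y)\big|\le C(1+j)^{-1/3}\qquad(i\ge t_0).$$
The right side of (15) thus has mean square at most $CT^{-1/3}=C\delta^4$. Hence $|\hat Y-Y_1(t')|\le\delta$ except with probability $C\delta^2$.

Let $\Sigma$ be the set of sums of $s+D$ numbers from $a_1(\mathcal Z)$. It has at most $(s+D+1)^n$ elements. When the chains agree, $Y_1(t')-Y_1(t)\in\Sigma$. The event
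$$\mathcal E=\{\hat Y-Y_1(t)\in\Sigma+[-\delta,\delta]\}$$
therefore has probability at least $1-C\delta^2$ under the joint law of the past and the future.

Now apply (5) over the $T$ slots from $t_0$ to $t$, restricting the other coordinates to $[-\log^2s,\log^2s]$ by Lemma 1. It shows that $Y_1(t)$ lies in any given interval of length $2\delta$ with probability $\lesssim\delta$. Under the product of the two marginal laws, $\mathcal E$ thus has probability $\lesssim|\Sigma|\delta\lesssim s^{-2}$. For large $V$ we conclude that
$$\beta_{\rm full}(s)\ge1-1/s\ge1-2e^{-\kappa V}.\qquad∎$$

## References

[1] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[2] M. J. Neely, "Distributed stochastic optimization via correlated scheduling," *IEEE/ACM Trans. Networking*, vol. 24, 2016.

[3] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Automatic Control*, vol. 56, 2011.

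[4] X. Wei, H. Yu, and M. J. Neely, "A sample path convergence time analysis of drift-plus-penalty for stochastic optimization," arXiv:1510.02973.

[5] B. N. Bharath and P. Vaishali, "A probably approximately correct answer to distributed stochastic optimization in a non-stationary environment," arXiv:1610.01405.

[6] B. N. Bharath and P. Vaishali, "Time complexity analysis of a distributed stochastic optimization in a non-stationary environment," arXiv:1701.02560.

[7] J. H. B. Kemperman, "The oscillating random walk," *Stochastic Process. Appl.*, vol. 2, 1974.

[8] V. Vysotsky, "Stationary switching random walks," arXiv:2403.04620.

[9] M. Peigné, C. Pham, and T. D. Vo, "A local limit theorem for lattice oscillating random walks," arXiv:2509.15647.

[10] D. Hensley and F. E. Su, "Random walks with badly approximable numbers," arXiv:math/0102206.

[11] T. Prescott and F. E. Su, "Random walks on the torus with several generators," arXiv:math/0309011.

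[12] D. Dolgopyat and K. Fernando, "An error term in the central limit theorem for sums of discrete random variables," *Int. Math. Res. Notices*, 2023.

[13] V. Kuznetsov and M. Mohri, "Generalization bounds for time series prediction with non-stationary processes," in *Proc. Algorithmic Learning Theory*, 2014.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[15] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *Proc. ACM STOC*, 1996.

[16] L. Colzani, G. Gigante, and G. Travaglini, "Trigonometric approximation and a general form of the Erdős–Turán inequality," *Trans. Amer. Math. Soc.*, vol. 363, 2011.

[17] D. W. K. Andrews, "Non-strong mixing autoregressive processes," *J. Appl. Probab.*, vol. 21, 1984.
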